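# Optimal Linear and Second-Order Cone Approximations of P-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a linear or second-order cone system must be in order to approximate the $p$-order cone in $R^{1+d}$, $d\ge2$, with relative error $\epsilon$. Auxiliary variables and real coefficients are allowed. For every $p\in[1,\infty]$ we construct a linear system of size $O(d\log(1/\epsilon))$ and a second-order cone system of size $O(d\log\log(1/\epsilon))$, with constants independent of $p$. For small $\epsilon$, the first bound is optimal for every fixed $p\in(1,\infty)$. The second is optimal for every fixed irrational $p$ that is not a Liouville number, and neither semidefinite nor nonconvex quadratic systems can use asymptotically fewer variables. For rational $p$ with numerator $b$, the least size of an exact second-order cone system is $\Theta(d\log(1+b))$. Applications to sums of $p$-norms and to the scalar and matrix logarithm are given.

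**Key words.** Minimizing a sum of norms, $p$-order cone, second-order cone programming, extended formulation, arithmetic-geometric mean.

**AMS subject classifications.** 90C25, 90C22, 52A27, 14P10.

## 1 Introduction

Given $p\in[1,\infty]$, vectors $c_i\in R^d$ and matrices $A_i\in R^{n\times d}$, consider the problem

$$\min_{u\in R^n}\ \sum_{i=1}^m\|c_i-A_i^Tu\|_p. \tag{1.1}$$

It is a conic program over $m$ copies of the $p$-order cone

$$K=\{(t,s)\in R\times R^d:\ t\ge\|s\|_p\}. \tag{1.2}$$

We assume $d\ge2$ throughout.

For $p=2$, Xue and Ye [19] solved (1.1) with the symmetric primal-dual method of Nesterov and Todd [16]. That method does not apply directly to general $p$. In [20] they constructed new barriers for $K$ and obtained a complexity bound independent of $p$.

Another approach is to replace $K$ by the projection of a simpler set. Ben-Tal and Nemirovski [5] showed that for $p=2$ and small relative error $\epsilon$, the number of linear inequalities needed is $\Theta(d\log(1/\epsilon))$. For rational $p$ with numerator $b$, the cone $K$ has an exact description by $O(d\log(1+b))$ second-order cones [1, 13], and polyhedral approximations follow from it [17]. Minimal descriptions built from geometric means are studied in [6, 18].

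These bounds grow with $b$. For a general real $p$, rounding the exponent gives $O(d\log(1/\epsilon))$ cones. Fawzi, Saunderson and Parrilo [12] approximated the logarithm with $O(\sqrt{\log(1/\epsilon)})$ cones and asked for the least possible number. Their construction leads to $O(d\sqrt{\log(1/\epsilon)})$ cones or $O(d\log^{3/2}(1/\epsilon))$ inequalities for $K$, the best earlier bounds known to us. Lower bounds for exact semidefinite descriptions have been obtained from algebraic degree [11] and from the dimension of the set of extreme points [15].

This leaves the following question: *What does it cost to reduce a $p$-norm to the linear or the Euclidean case?* We show that, for all $p$ and with absolute constants,

$$O(d\log(1/\epsilon))\ \text{ linear constraints}\qquad\text{or}\qquad O(d\log\log(1/\epsilon))\ \text{ linear and three-dimensional cone constraints}$$

suffice. For small $\epsilon$, the first bound is optimal for each fixed $p\in(1,\infty)$. The second is optimal for each fixed irrational $p$ that is not a Liouville number, and hence for almost all $p$. Theorem 5.1 treats all $p$ at once, in terms of the rational approximations of $1/p$.

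Section 2 defines the formulations and reduces $K$ to the logarithm. Section 3 gives two models of the logarithm, and section 4 proves the lower bounds. Section 5 combines them into the main theorem. Applications are in section 6, and conclusions in section 7.

## 2 Conic formulations

We write $\alpha=1/p$ and use $\|\cdot\|$ for the Euclidean norm. Constants are absolute unless a dependence is indicated. For $0\le\epsilon<1$, a set $S$ is an *$\epsilon$-approximation* of $K$ if

$$\{(t,s):\ \|s\|_p\le(1-\epsilon)t\}\subseteq S\subseteq K.$$

We consider three ways to describe a set $S$.

- A *linear formulation* of size $N$ expresses $S$ as a projection of the solution set of $N$ linear inequalities and any number of linear equations.
- A *second-order formulation* also allows constraints $\xi^2\le\zeta\zeta'$, $\zeta,\zeta'\ge0$, where $\xi,\zeta,\zeta'$ are affine functions. Each such three-dimensional cone adds one to the size.
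- A *quadratic formulation* of size $N$ expresses $S$ as an affine image of a subset of $R^N$ defined by polynomial equations of degree at most two. Convexity is not required.

The third kind includes the others. Suppose that a nonempty set $S$ without lines is a projection of a set defined by linear equations and a constraint $F\in\mathcal C$, with $F$ affine. Any direction that preserves $F$ and the equations projects to zero. Hence $S$ is an affine image of an affine section of $\mathcal C$. A symmetric cone $\mathcal C$ is the set of squares in a Euclidean Jordan algebra [10], so in that case $S$ has a quadratic formulation of size $2\dim\mathcal C$. This covers linear, second-order and semidefinite constraints. Binary variables can also be described by quadratic equations.

**Definition 2.1** *Let $T\ge4$ and $\eta=e^{-T}$. A set $E\subseteq R^2$ is a $T$-model of the logarithm if, for each $x\in[e^{-T},e^T]$, every $(x,y)\in E$ has $y\le\log x+\eta$, and some $(x,y)\in E$ has $y\ge\log x-\eta$.*

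The next lemma combines the lifting of $K$ in [20] with the entropy description of geometric means; see [9].

**Lemma 2.1** *If a $T$-model has a linear or second-order formulation of size $N$, then for $d=2$ the cone $K$ has a $6\eta$-approximation with a formulation of the same kind and of size $4N+O(1)$.*

**Proof.** Write $(x,y)\in wE$ for the formulation of $E$ with all constant terms multiplied by $w$. For $w>0$ it means $(x/w,y/w)\in E$. Impose $z_1+z_2=t$ and, for $j=1,2$,

$$|s_j|\le w_j,\qquad \eta t\le z_j\le t,\qquad \eta t\le w_j\le t,$$

$$(t,y_j)\in w_jE,\qquad (z_j,y_j')\in w_jE,\qquad (1-\alpha)y_j+\alpha y_j'\ge\eta w_j .$$

These constraints force $t\ge0$, and for $t=0$ they admit exactly $s=0$. For $t>0$ they give

$$(1-\alpha)\log(t/w_j)+\alpha\log(z_j/w_j)\ge0 .$$

Hence $|s_j|\le t^{1-\alpha}z_j^\alpha$, and $\|s\|_p\le t$.

Conversely, let $t=1$ and $\|s\|_p\le1-6\eta$. Choose $\lambda_1,\lambda_2\ge0$ with sum one and $|s_j|\le\|s\|_p\lambda_j^\alpha$. Put

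$$z_j=(1-4\eta)\lambda_j+2\eta,\qquad w_j=e^{-2\eta}z_j^\alpha .$$

Both lie in $[\eta,1]$, and $w_j\ge(1-6\eta)\lambda_j^\alpha\ge|s_j|$. Since $\alpha\log z_j-\log w_j=2\eta$, Definition 2.1 supplies $y_j$ and $y_j'$. □

To pass to general $d$, we use the tower of variables of [5].

**Lemma 2.2** *Suppose that, for $d=2$ and each $i\ge1$, the cone $K$ has a $2^{-i}\epsilon$-approximation with a linear (second-order) formulation of size $N_i$. Then, for every $d$, it has an $\epsilon$-approximation with such a formulation of size at most $2d\sum_i2^{-i}N_i$.*

**Proof.** Start with the list $s_1,\dots,s_d$. At stage $i$, group the entries in pairs, leaving at most one unpaired. Replace each pair by a new variable that bounds its $p$-norm through the $i$th approximation. The last variable is $t$. Stage $i$ has at most $2^{1-i}d$ pairs, and $\prod_i(1-2^{-i}\epsilon)\ge1-\epsilon$. □

## 3 Models of the logarithm

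### 3.1 Model I: second-order cones

The arithmetic-geometric mean is a classical tool for computing logarithms [7, 8], and conic approximations of the mean itself appear in [12]. We observe that every operation in the classical formula for the logarithm is concave and increasing.

**Theorem 3.1** *For $T=2^h$, with $h\ge2$ an integer, there is a $T$-model with a second-order formulation of size $2h+4$.*

**Proof.** Let $\kappa=e^{-3T}$ and $k=2h+3$. Define

$$a_0=1,\quad b_0=\kappa x,\quad a_{i+1}=\frac{a_i+b_i}2,\quad b_{i+1}=\sqrt{a_ib_i},\qquad \Lambda(x)=\log\frac4\kappa-\frac{\pi}{2a_{k+1}}. \tag{3.1}$$

Both means are increasing in their arguments. Hence $y\le\Lambda(x)$ is described by the linear equations in (3.1) and the $k+1$ cones

$$b_{i+1}^2\le a_ib_i\quad(0\le i<k),\qquad \pi/2\le a_{k+1}(\log(4/\kappa)-y).$$

Now let $|\log x|\le T$, so that $r=\kappa x\in[e^{-4T},e^{-2T}]$. Let $M$ be the common limit of $a_i$ and $b_i$. Gauss's formula [7] and the substitution $\xi\mapsto r/\xi$ give

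$$I:=\frac\pi{2M}=\int_0^\infty\frac{d\xi}{\sqrt{(\xi^2+1)(\xi^2+r^2)}}=2\int_0^{\sqrt r}\frac{d\xi}{\sqrt{(\xi^2+1)(\xi^2+r^2)}}.$$

Thus $(1-r/2)J\le I\le J$, where

$$J=2\log\frac{1+\sqrt{1+r}}{\sqrt r}\in[\log(4/r),\ \log(4/r)+r/2].$$

It follows that $|I-\log(4/r)|\le(2T+1)e^{-2T}$ and $I\le4T+2$.

Put $r_i=b_i/a_i$ and $e_i=(1-r_i)/(1+r_i)$. Then $r_{i+1}\ge\sqrt{r_i}$ and $e_{i+1}\le e_i^2$. Hence $r_{h+2}\ge1/e$, $e_{h+2}<1/2$ and $e_k\le2^{-2T}$. Therefore

$$1\ge M/a_{k+1}\ge r_{k+1}=\sqrt{1-e_k^2}\ge1-e^{-2T}.$$

Together these estimates give $|\Lambda(x)-\log x|\le(6T+3)e^{-2T}\le e^{-T}$. □

### 3.2 Model II: linear inequalities

Let $g(u)=e^u-1-u\ge0$. Then $g(u-v)$ is the slack of the point $(e^u,u)$ in the tangent inequality of the logarithm at $e^v$. We say that a function of $(u,v)$ has *$N$ generators* if there are $N$ nonnegative functions of $u$ such that, for each $v$, it is a nonnegative combination of them.

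As in [5], we fold an interval repeatedly. Since $g$ is not even, each fold leaves a cubic term whose coefficient may be negative. We pay for this term out of the later folds.

**Lemma 3.1** *Let $L\ge6$ be an integer and $\eta\ge3\cdot4^{-L}$. On $|u|,|v|\le1/32$, the function $g(u-v)+\eta$ has $O(L)$ generators.*

**Proof.** Put $\ell_i=2^{-i}$, $u_5=u$ and $u_{i+1}=|u_i|-\ell_{i+1}$, so that $|u_i|\le\ell_i$. Define $v_i$ in the same way. For $5\le i<L$ and $\sigma=\pm1$, let

$$G_i^\sigma=\max(-\sigma u_i,0),\qquad C_i^\sigma=2(\sinh G_i^\sigma-G_i^\sigma).$$

Note that $0\le C_i^\sigma\le G_i^\sigma u_i^2$.

Fix $v$ and let $\sigma_i$ be the sign of $v_i$, with $\sigma_i=1$ if $v_i=0$. Write $G_i,C_i$ for the functions with $\sigma=\sigma_i$. If $G_i=0$, then $\sigma_i(u_i-v_i)=u_{i+1}-v_{i+1}$. Otherwise these two numbers are $-G_i-|v_i|$ and $G_i-|v_i|$, respectively. Hence

$$(u_i-v_i)^2=(u_{i+1}-v_{i+1})^2+4|v_i|G_i. \tag{3.2}$$

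Let $\omega_5=1$ and $\omega_{i+1}=\omega_i\sigma_i$. Applying the same observation to $g(\omega_i(u_i-v_i))$ and summing over $i$, we get

$$g(u-v)=\sum_{i=5}^{L-1}(a_iG_i+b_iC_i)+g(\omega_L(u_L-v_L)), \tag{3.3}$$

where, with $\omega=\omega_{i+1}$,

$$a_i=2\omega(1-e^{-\omega|v_i|})\ge|v_i|,\qquad b_i=-\omega e^{-\omega|v_i|}\ge-1 .$$

We next construct generators that absorb $-C_i$. The folding sequence started from $v_i=0$ has $v_k=\sigma(i,k)\ell_k$ for $k>i$, where $\sigma(i,i+1)=-1$ and $\sigma(i,k)=1$ otherwise. Applying (3.2) to this sequence gives, for $i<j\le L$,

$$u_i^2\le4\sum_{i<k<j}\ell_kG_k^{\sigma(i,k)}+4\ell_j^2 .$$

Since $G_i^\sigma\le\ell_i$, the function

$$\Gamma_{ij}^\sigma=4\ell_i\sum_{i<k<j}\ell_kG_k^{\sigma(i,k)}+4\ell_j^2G_i^\sigma-C_i^\sigma$$

is nonnegative. We use it only for $j$ in

$$J_i=\{\min(L,\,3+2^\nu(i-2)):\ \nu=0,1,2,\dots\}.$$

The number of these pairs $(i,j)$ is at most $\sum_i(2+\log_2(L/(i-2)))=O(L)$.

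The first element of $J_i$ is $i+1$, and consecutive elements $j<j'$ satisfy $\ell_{j'}\ge8\ell_j^2$. For our fixed $v$, let $j(i)$ be the least $j\in J_i$ with $8\ell_j^2\le|v_i|$, or $L$ if there is none. Then

$$4\ell_{j(i)}^2\le|v_i|/2+4\ell_L^2,$$

and either $j(i)=i+1$ or $|v_i|\le\ell_{j(i)}$. Consequently,

$$\sigma_k=\sigma(i,k)\quad\text{and}\quad|v_k|=\ell_k-|v_i|\ge\ell_k/2\qquad\text{for }i<k<j(i). \tag{3.4}$$

We can therefore write

$$\sum_i(a_iG_i+b_iC_i+4\ell_L^2\ell_i)=\sum_i\Big(\Gamma^{\sigma_i}_{i,j(i)}+(1+b_i)C_i+4\ell_L^2(\ell_i-G_i)+a_i'G_i\Big),$$

where

$$a_k'=a_k+4\ell_L^2-4\ell_{j(k)}^2-4\ell_k\sum_{i:\ i<k<j(i)}\ell_i .$$

By (3.4) and $\sum_i\ell_i\le1/16$, the last quantity subtracted is at most $|v_k|/2$. Hence $a_k'\ge0$. So the sum in (3.3), after adding a constant of at most $\ell_L^2/4$, is generated by the functions $\Gamma_{ij}^\sigma$, $C_i^\sigma$, $\ell_i-G_i^\sigma$ and $G_i^\sigma$.

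For the last term of (3.3), we use the identity

$$g(\xi-\zeta)=e^{-\zeta}g(\xi)+(e^{-\zeta}-1)\xi+g(-\zeta).$$

After adding $2\ell_L^2$, that term is generated by $g(\pm u_L)$, $\ell_L\pm u_L$ and $1$. The constants added total at most $\eta$. □

To enlarge the interval, we let distant arcs share their generators. This idea is also used in [14].

**Theorem 3.2** *For every $T\ge4$ there is a $T$-model with a linear formulation of size $O(T)$.*

**Proof.** We first show that $g(u-v)+\eta$ has $O(T)$ generators on $[-T,T]^2$. Let $M\ge16$ be an absolute integer, fixed below. Given $v$, let $c$ be a nearest multiple of $1/M$. Put $\zeta=v-c$ and $\xi=u-c$, and let $\bar\xi\in[-1/2,1/2)$ be congruent to $\xi$ modulo 1. Let $\chi=1$ if $|\bar\xi|\le1/32$, and $\chi=0$ otherwise.

By Lemma 3.1, the function $\chi\cdot(g(\bar\xi-\zeta)+\eta)$ has $O(T)$ generators for each of the $M$ residues of $c$ modulo 1. Subtracting it from $g(u-v)+\eta$ leaves

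$$R_0+(e^{-\zeta}-1)R_1+\zeta R_2, \tag{3.5}$$

where

$$R_0=g(\xi)-\chi g(\bar\xi)+(1-\chi)\eta,\qquad R_1=e^\xi-\chi e^{\bar\xi},\qquad R_2=1-\chi .$$

All three vanish when $|\xi|\le1/32$. Elsewhere $R_0\ge g(\xi)/2$, because $\chi=1$ then forces $|\xi|\ge31/32$. Also, $(1+e^\xi)/g(\xi)$ is bounded on $|\xi|\ge1/32$. Hence $|R_1|,|R_2|\le C_0R_0$ for a constant $C_0$. If $M\ge2C_0$, then (3.5) is a nonnegative combination of $R_0$, $C_0R_0\pm R_1$ and $C_0R_0\pm R_2$. This adds five generators for each of the $O(T)$ values of $c$.

We thus have $g(u-v)+\eta=\sum_{\nu=1}^N\gamma_\nu(v)F_\nu(u)$ with $\gamma_\nu,F_\nu\ge0$ and $N=O(T)$. Following Yannakakis [21], let $E$ consist of the points $(x,y)$ for which some $f\ge0$ in $R^N$ satisfies

$$e^{-v}x-1-y+v+\eta=\sum_\nu\gamma_\nu(v)f_\nu\qquad\text{for all }|v|\le T.$$

These linear equations are equivalent to a finite subfamily. The choice $f_\nu=F_\nu(u)$ shows that $(e^u,u)\in E$. The equation for $v=\log x$ shows that $y\le\log x+\eta$. □

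## 4 Lower bounds

Baur and Strassen [4] bounded the cost of a power sum by studying its gradient. We follow that idea, but an approximation need not preserve any algebraic degree. We therefore work with nearest points, and count sign vectors in a way that tolerates errors in some coordinates.

### 4.1 An algebraic set of nearest points

**Lemma 4.1** *Let $S=\pi(Z)\subseteq R^d$ be a quadratic formulation of size $N$, let $\mathcal A\subseteq R^d$ be an affine subspace of dimension $r$, and let $\rho,\delta>0$. Consider finitely many pairs $(x,y)$ such that $S$ has a point within distance $\delta$ of $x$, and*

$$x+y\in\mathcal A,\qquad\|y\|\le\rho,\qquad y^T(x'-x)\le0\ \text{ for all }x'\in S.$$

*Then there is a set $V\subseteq R^N\times\mathcal A$ of dimension at most $r$, defined by equations of degree at most three, that contains for each pair a point $(v,x+y)$ with $\|\pi(v)-x\|^2\le3\delta(\rho+\delta)$.*

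**Proof.** Let $F$ be the sum of the squares of the polynomials defining $Z$. For each pair, choose $v^0\in Z$ with $\|\pi(v^0)-x\|\le\delta$. Choose $\mu>0$ with $\mu\|v^0\|^2\le\delta^2$ for all pairs. For $\nu=1,2,\dots$ and $z\in\mathcal A$, put

$$\Phi_\nu(v,z)=\|\pi(v)-z\|^2+\mu\|v\|^2+\nu F(v).$$

By Sard's theorem, the map $\nabla_v\Phi_\nu:R^N\times\mathcal A\to R^N$ has a regular value $\beta_\nu$ with $\|\beta_\nu\|\le1/\nu$. The set $V_\nu=\{\nabla_v\Phi_\nu=\beta_\nu\}$ is a manifold of dimension $r$, defined by equations of degree at most three.

Fix a pair and put $z=x+y$. Let $v_\nu$ minimize the coercive function $\Phi_\nu(v,z)-\beta_\nu^Tv$, so that $(v_\nu,z)\in V_\nu$. Comparison with $v^0$ bounds the minimum by $(\|y\|+\delta)^2+\delta^2+\|v^0\|/\nu$. Hence the $v_\nu$ are bounded, and every cluster point $\bar v$ lies in $Z$ and satisfies

$$\|\pi(\bar v)-x\|^2+\|y\|^2\le\|\pi(\bar v)-z\|^2\le\|y\|^2+2\delta(\rho+\delta).$$

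We take $V=V_\nu$ with $\nu$ large enough for all pairs. □

We use the following theorem of Barone and Basu [3]. Let $V\subseteq R^k$ be a real algebraic set of dimension at most $r$, defined by polynomials of degree at most $d_0$. Then $s$ polynomials of degree at most $D$, where $D\ge2d_0$, take at most

$$\sum_{j=0}^r4^j\binom{s+1}j\left(\binom{k+1}{k-r+j+1}(2d_0)^{k-r}D^r+2(k-j+1)\right)$$

sign vectors on $V$. In particular, on the set $V$ of Lemma 4.1 and for $D\ge6$, the number of sign vectors of $rl$ polynomials is at most

$$C_1^{N+r}(Dl)^r. \tag{4.1}$$

### 4.2 Interpolation on a power curve

**Lemma 4.2** *Let $b\ge2$ be an integer, $M=b^3$, $l=\lceil\log_2M\rceil$ and $|\theta|\le1/(2b)$. For $0\le k<M$, put*

$$\xi_k=e^{-k/M},\qquad w_k=(\xi_k^\theta-1)/\theta,$$

*with $w_k=\log\xi_k$ if $\theta=0$. There are polynomials $P_1,\dots,P_l$ in $(U,W)$, of degree below $b^2$ in $U$ and below $b$ in $W$, whose signs are the binary digits of $k$ at all points within distance $e^{-C_2M^3}$ of $(\xi_k,w_k)$.*

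**Proof.** Let $\Delta$ be the determinant of the $M\times M$ matrix with entries $\xi_k^iw_k^j$, where $0\le i<b^2$ and $0\le j<b$. Suppose first that $\theta\ne0$. Expanding $w_k^j$ and performing column operations shows that $|\theta|^{b^3(b-1)/2}|\Delta|$ is the absolute value of the Vandermonde determinant with nodes $e^{-(i+j\theta)/M}$.

Two nodes with different $i$ are at least $1/(2eM)$ apart. Two nodes with the same $i$ are at least $|\theta|/(eM)$ apart, and there are exactly $b^3(b-1)/2$ such pairs. The powers of $\theta$ cancel, and

$$|\Delta|\ge(2eM)^{-M^2}.$$

By continuity this also holds for $\theta=0$.

Since $|w_k|<2$, Cramer's rule shows that any values $\pm1$ can be interpolated with coefficients of size $e^{O(M^3)}$. Let $P_i$ interpolate the $i$th binary digit of $k$, written as $\pm1$. Its gradient on $[-3,3]^2$ has norm $e^{O(M^3)}$, which gives the stated radius. □

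### 4.3 Quadratic formulations

Let $Q(\epsilon)$ be the least denominator of a fraction within $\epsilon$ of $\alpha=1/p$, and put

$$H(\epsilon)=\min\{Q(\epsilon),\ \log(1/\epsilon)\}. \tag{4.2}$$

Thus $H(0)$ is the denominator of $\alpha$ if $\alpha$ is rational, and is infinite otherwise.

**Theorem 4.1** *For $p\in[1,\infty]$ and $0\le\epsilon\le1/2$, every quadratic formulation of an $\epsilon$-approximation of $K$ has size $N\ge c\,d\log(2+H(\epsilon^{1/4}))$, where $c>0$ is absolute.*

**Proof.** The case $\epsilon=0$ follows by letting $\epsilon\to0$, so let $\epsilon>0$. Adding the equation $t=d^\alpha$ gives a quadratic formulation $S=\pi(Z)$ of size $N$ with

$$(1-\epsilon)B\subseteq S\subseteq B,\qquad B=\{x\in R^d:\ \|x\|_p\le d^\alpha\}. \tag{4.3}$$

Since $S$ has interior points, $N\ge d$. We may therefore assume that $H=H(\epsilon^{1/4})$ exceeds a large absolute constant. In particular, $1<p<\infty$.

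Let $b=\lfloor H^{1/10}\rfloor$. By Dirichlet's theorem, there are integers $1\le b_0\le2b$ and $0\le a\le b_0$ such that $\theta=b_0\alpha-a$ has $|\theta|\le1/(2b)$. Since $b_0<Q(\epsilon^{1/4})$, we have $|\theta|>\epsilon^{1/4}$. Thus

$$\sqrt\epsilon/|\theta|\le\epsilon^{1/4}\le e^{-b^{10}}. \tag{4.4}$$

Take $M,l,\xi_k,w_k,P_i$ from Lemma 4.2.

Let $r=\lfloor d/2\rfloor$. For a word $(k_1,\dots,k_r)\in\{0,\dots,M-1\}^r$, put $u_j=\xi_{k_j}$ for $j\le r$ and $u_j=1$ for $j>r$. Let $\bar u$ be the mean of $u_1,\dots,u_d$, and define

$$x_j=(u_j/\bar u)^\alpha,\qquad y_j=(4-\bar u^{-\alpha})u_j^{1-\alpha}.$$

All these numbers lie in $[1/e,3]$. The point $x$ is on the boundary of $B$, and $y$ is an outer normal there. Moreover, $x+y$ lies in the $r$-dimensional affine subspace $\mathcal A=\{z:\ z_j=4\text{ for }j>r\}$.

Apply Lemma 4.1 with $\rho=3\sqrt d$ and $\delta=3\epsilon\sqrt d$. On $R^N\times\mathcal A$, define the affine functions $\tilde x=\pi(v)$ and $\tilde y=z-\tilde x$. Let $\bar x,\bar y$ be the means of their last $d-r$ coordinates. At the point of $V$ belonging to a word,

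$$\|\tilde x-x\|^2=\|\tilde y-y\|^2\le54\epsilon d .$$

So $\bar x$ and $\bar y$ are within $41\sqrt\epsilon$ of $x_d$ and $y_d$. Call an index $j\le r$ *good* if $|\tilde x_j-x_j|\le41\sqrt\epsilon$. Since $d\le3r$, at most $r/10$ indices are not good.

Now put

$$X_j=\tilde x_j/\bar x,\qquad U_j=X_j\tilde y_j/\bar y,\qquad W_j=(X_j^{b_0}U_j^{-a}-1)/\theta .$$

For good $j$, the numbers $X_j$ and $U_j$ equal $u_j^\alpha$ and $u_j$ up to a relative error $O(\sqrt\epsilon)$. By (4.4), the point $(U_j,W_j)$ is then within $O(be^{-b^{10}})$ of $(\xi_{k_j},w_{k_j})$. Since $M^3=b^9$ and $b$ is large, the signs of $P_i(U_j,W_j)$ are the binary digits of $k_j$.

Multiplying $P_i(U_j,W_j)$ by $(\tilde x_j\tilde y_j\bar x\bar y)^{3b^2}$ gives a polynomial of degree at most $12b^2$, and the factor is positive for good $j$. The signs of these $rl$ polynomials determine the word at all good indices. Hence one sign vector belongs to at most $2^rM^{r/10}$ words. By (4.1),

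$$M^r\le2^rM^{r/10}\,C_1^{N+r}(12b^2l)^r .$$

Since $M^{9/10}=b^{2.7}$ and $l=O(\log b)$, we get $C_1^N\ge b^{r/2}$ for large $b$. This proves the theorem. □

### 4.4 Linear formulations

The vertex count used in [5] for $p=2$ extends as follows.

**Theorem 4.2** *If $1<p<\infty$ and $0<\epsilon\le\epsilon_0(p)$, every linear formulation of an $\epsilon$-approximation of $K$ has size $N\ge c\,d\log(1/\epsilon)$.*

**Proof.** The set $S$ in (4.3) is now a polytope with at most $2^N$ vertices. Let $r=\lfloor d/2\rfloor$, and let $M$ be a positive integer. For a word in $\{1,\dots,M\}^r$, put $x_j=1/2+k_j/(2M)$ for $j\le r$. Choose the other coordinates positive, with $\sum_jx_j^p=d$, and put $y_j=x_j^{p-1}$. Some vertex $\tilde x$ of $S$ has $y^T\tilde x\ge(1-\epsilon)d$. Hence

$$\sum_j\big(|\tilde x_j|^p-x_j^p-py_j(\tilde x_j-x_j)\big)\le p\epsilon d .$$

Every term is nonnegative. If $j\le r$ and $|\tilde x_j-x_j|\ge1/(4M)$, the term is at least $c_p/M^2$, because $\xi^p$ is strongly convex on $[1/4,5/4]$. For $M=\lfloor c_p'\epsilon^{-1/2}\rfloor$ with $c_p'>0$ small, there are at most $r/10$ such indices. So a vertex serves at most $2^rM^{r/10}$ words, and $2^N\ge2^{-r}M^{9r/10}$. □

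## 5 Complexity of the formulations

We can now prove the main result.

**Theorem 5.1** *There are absolute constants $c,C>0$ such that the following hold for all $p\in[1,\infty]$ and $d\ge2$.*

*(a) For $0<\epsilon\le1/2$, the cone $K$ has an $\epsilon$-approximation with a linear formulation of size at most $Cd\log(1/\epsilon)$. If $1<p<\infty$ and $\epsilon\le\epsilon_0(p)$, size $cd\log(1/\epsilon)$ is necessary.*

*(b) For $0\le\epsilon\le1/2$, let $N$ be the least size of a second-order formulation of an $\epsilon$-approximation of $K$, or $\infty$ if there is none. With $H$ as in (4.2),*

$$c\,d\log(2+H(\epsilon^{1/4}))\ \le\ N\ \le\ C\,d\log(2+H(\epsilon^2)).$$

*The same bounds hold for quadratic formulations.*

**Proof.** A second-order formulation of size $N$ gives a quadratic formulation of size at most $6N$. So the lower bounds follow from Theorems 4.1 and 4.2.

For the upper bounds we use Lemma 2.2. Lemma 2.1 and Theorem 3.2 give $N_i=O(i+\log(1/\epsilon))$, which proves (a). Lemma 2.1 and Theorem 3.1 give

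$$N_i=O(\log(2+i+\log(1/\epsilon))), \tag{5.1}$$

and hence a total size of $O(d\log(2+\log(1/\epsilon)))$.

It remains to obtain size $O(d\log(2+b))$ for $b=Q(\epsilon^2)$. Let $1/p'=a/b\in[0,1]$ be within $\epsilon^2$ of $\alpha$. For $d=2$, the $p'$-order cone has an exact formulation of size $O(\log(2+b))$ [1, 13]. To recall why, let $2^j$ be the least power of two with $2^j\ge b$. For nonnegative variables, $w\le t^{1-a/b}z^{a/b}$ is equivalent to

$$w\le(t^{b-a}z^aw^{2^j-b})^{1/2^j}.$$

The binary tree for this geometric mean needs at most two cones on each level.

In $R^2$, the norms for $p$ and $p'$ differ by a factor of at most $2^{\epsilon^2}$. So $\{(t,s):2^{\epsilon^2}\|s\|_{p'}\le t\}$ is a $2\epsilon^2$-approximation. We use it at all stages with $2\epsilon^2\le2^{-i}\epsilon$. At the other stages $1/\epsilon<2^{i+1}$, so (5.1) gives $N_i=O(\log(2+i))$, and these stages contribute $O(d)$. □

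**Corollary 5.1** *If $p$ is irrational and not a Liouville number, and $0<\epsilon\le\epsilon_0(p)$, then the least size in Theorem 5.1(b) is $\Theta(d\log\log(1/\epsilon))$. If $p=b/a$ in lowest terms, then the least size of an exact second-order or quadratic formulation of $K$ is $\Theta(d\log(1+b))$.*

**Proof.** In the first case $1/p$ is not a Liouville number either. So $Q(\epsilon)$ grows at least like a positive power of $1/\epsilon$, and $H(\epsilon)=\log(1/\epsilon)$ for small $\epsilon$. In the second case $H(0)=b$. □

## 6 Applications

### 6.1 Minimizing a sum of $p$-norms

**Theorem 6.1** *For $p\in[1,\infty]$ and $0<\epsilon\le1/16$, problem (1.1) can be solved within a factor $1/(1-\epsilon)$ by solving a linear program with $O(md\log(1/\epsilon))$ inequalities. The same holds for a second-order cone program with $O(md\log\log(1/\epsilon))$ inequalities and three-dimensional cones.*

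**Proof.** Let $S$ be an approximation from Theorem 5.1. Minimize $\sum_it_i$ subject to $(t_i,c_i-A_i^Tu)\in S$. Every feasible point has $t_i\ge\|c_i-A_i^Tu\|_p$, and the choice $t_i=\|c_i-A_i^Tu\|_p/(1-\epsilon)$ is feasible. □

The second program has a self-scaled barrier with parameter $O(md\log\log(1/\epsilon))$, so the theory of [16] applies to it. This parameter is within a factor $O(\log\log(1/\epsilon))$ of the parameter of the nonsymmetric barrier in [20]. The multi-facility location problem and the shortest network problem under a given Steiner topology are special cases of (1.1); see [20].

### 6.2 The scalar and matrix logarithm

The next theorem answers the question of [12] up to a constant factor.

**Theorem 6.2** *Among functions within $\epsilon$ of $\log x$ on $[1/e,e]$, the least size of a second-order formulation of the hypograph is $\Theta(\log\log(1/\epsilon))$ as $\epsilon\to0$.*

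**Proof.** The upper bound follows from Theorem 3.1. For the lower bound, let $S$ be the hypograph moved down by $\epsilon$. It contains no line, so it suffices to bound the size $N$ of a quadratic formulation of $S$.

Use Lemma 4.2 with $\theta=0$ and $b=\lfloor(\frac14\log(1/\epsilon))^{1/10}\rfloor$. Apply Lemma 4.1 to the pairs

$$x=(\xi_k,\log\xi_k),\qquad y=(1-\log\xi_k)(-1/\xi_k,\,1),$$

with $\mathcal A=\{z:z_2=1\}$, $\rho=6$ and $\delta=2\epsilon$. The resulting points $\pi(v)$ are within $O(\sqrt\epsilon)$ of $(\xi_k,w_k)$. So the polynomials $P_i(\pi(v))$ take at least $b^3$ sign vectors on $V$. By (4.1), $b^3\le C_1^{N+1}\cdot2b^2l$, and hence $N=\Omega(\log b)$. □

Model I also works for matrices, which were the main subject of [12].

**Theorem 6.3** *Let $\Lambda$ be as in (3.1), with $T=2^h\ge4$. For positive definite $X,Y$ and Hermitian $Z$ of order $n$, the relation*

$$Z\preceq X^{1/2}\Lambda(X^{-1/2}YX^{-1/2})X^{1/2}$$

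*can be expressed by $2h+4$ linear matrix inequalities of order $2n$. Here $|\Lambda(x)-\log x|\le e^{-T}$ on $[e^{-T},e^T]$.*

**Proof.** Put $A_0=X$, $B_0=\kappa Y$ and $A_{i+1}=(A_i+B_i)/2$. With Hermitian variables $B_1,\dots,B_k$, impose

$$\begin{pmatrix}A_i&B_{i+1}\\B_{i+1}&B_i\end{pmatrix}\succeq0\quad(0\le i<k),\qquad\begin{pmatrix}A_{k+1}&X\\X&\frac2\pi(\log(4/\kappa)X-Z)\end{pmatrix}\succeq0 .$$

By congruence we may take $X=I$. The matrix geometric mean of $A_i$ and $B_i$ is the largest $B_{i+1}$ satisfying the first inequality, and it is monotone in both arguments [2]. By induction, the largest feasible $A_{k+1}$ is the function $a_{k+1}$ of (3.1) evaluated at $Y$. The last inequality says that $A_{k+1}\succ0$ and $Z\preceq\log(4/\kappa)I-\frac\pi2A_{k+1}^{-1}$. Since inversion reverses order, the claim follows. □

## 7 Conclusions

For every $p\in[1,\infty]$, the $p$-order cone has approximations of relative error $\epsilon$ with linear formulations of size $O(d\log(1/\epsilon))$ and second-order formulations of size $O(d\log\log(1/\epsilon))$. Both bounds are optimal for almost all $p$ when $\epsilon$ is small.

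Our sizes count constraints or variables, and not the bits of the coefficients. The lower bounds concern descriptions of the cone, and not algorithms for (1.1). Model I is explicit and small, but it contains coefficients that are polynomially small in $\epsilon$. The constant in Model II is large. Neither model has been tested numerically.
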